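# On the Uniqueness Threshold of a Density-Dependent Nonlinear Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The contraction theory of the discretized Kohn–Sham eigenvalue problem compares the Lipschitz constant of the nonlinearity with an eigenvalue gap that depends on the external potential. We ask how large a Euclidean Lipschitz constant guarantees a unique solution by itself, whatever the potential. For an $n\times n$ Hermitian linear part $A$ and $k$ eigenvectors, we show that this threshold is at most $2\|A\|_{\rm F}/\sqrt{n(n-1)}$. The matrix $T=[\mathrm i\,\mathrm{sgn}(q-p)]$ attains the bound for every $k$, although its gap can be of order $1/n$. For $n\ge5$ and $2\le k\le n-2$, a positive threshold forces a cyclic order on the indices. In this range $T$ is the only extremal matrix up to scaling, permutation and phases, and it is optimal within a factor of 3 in every unitarily invariant norm. For $k=1$ and complex $A$, deciding whether the threshold is positive is coNP-hard, and so is verifying the usual uniform gap condition.

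**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, uniform well-posedness, unitarily invariant norm

**AMS subject classifications.** 15A18, 15A42, 65H17, 68Q17

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian and $1\le k\le n-1$. We consider the eigenvector-dependent nonlinear eigenvalue problem (NEPv)

$$H(V)V=V\Lambda,\qquad H(V)=A+\mathrm{Diag}\big(v(\rho(V))\big),\qquad \rho(V)=\mathrm{diag}(VV^{\rm H}).\tag{1.1}$$

A solution is an $n\times k$ matrix $V$ with orthonormal columns for which $\Lambda$ carries the $k$ smallest eigenvalues of $H(V)$. Solutions with the same column space are identified. The density $\rho(V)$ lies in $\Delta=\{\rho\in[0,1]^n:\mathbf 1^{\rm T}\rho=k\}$, and the potential $v:\Delta\to\mathbb R^n$ is assumed to satisfy

$$\|v(\rho)-v(\tilde\rho)\|_2\le\sigma\|\rho-\tilde\rho\|_2 .\tag{1.2}$$

Discretized Kohn–Sham and Gross–Pitaevskii equations have the form (1.1). They are commonly solved by the self-consistent field (SCF) iteration, which takes for $V_\ell$ the $k$ lowest eigenvectors of $H(V_{\ell-1})$.

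Cai, Zhang, Bai and Li [3] proved existence, uniqueness and global convergence of SCF, improving on [12, 20]. They assume a Lipschitz condition together with the uniform well-posedness of Cancès and Le Bris [5],

$$\lambda_{k+1}(H(V))-\lambda_k(H(V))\ge\delta>0\quad\text{for all }V,\tag{1.3}$$

where $\delta$ must be large relative to the Lipschitz constant. For the Kohn–Sham problem, Liu, Wen, Wang, Ulbrich and Yuan [13] obtained a contraction factor of the form $\sigma/\delta$. Later work [1, 4, 18] determines the local rate near a given solution.

The two hypotheses behave differently when an external potential, that is, a constant vector, is added to $v$. Condition (1.2) is unchanged, but (1.3) has to be checked again. We therefore ask: *can the Lipschitz condition suffice on its own, and how large can $\sigma$ then be?* Define the **uniqueness threshold**

$$\sigma_k(A)=\sup\{\sigma>0:\ \text{(1.1) has exactly one solution for every $v$ satisfying (1.2)}\},$$

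with $\sup\emptyset=0$. We have not found this quantity in the literature. It should be compared with

$$\delta_k(A)=\inf_{d\in\mathbb R^n}\big[\lambda_{k+1}(A_d)-\lambda_k(A_d)\big],\qquad A_d=A+\mathrm{Diag}(d),$$

the largest $\delta$ that can serve in (1.3) for all $v$ at once.

In the first part of the paper we show that $\delta_k\le\sigma_k\le n\delta_k$ and that SCF converges globally below the threshold. A gap that is merely positive for each $d$, as for irreducible tridiagonal matrices [7, 15], is not enough.

The second part contains the main results. Let $T$ have zero diagonal, the entry $\mathrm i$ everywhere above it, and $-\mathrm i$ everywhere below it. We prove that $\sigma_k(T)=2$ for all $n$ and $k$, and that

$$\max_{A\ne0}\frac{\sigma_k(A)}{\|A\|_{\rm F}}=\frac{2}{\sqrt{n(n-1)}} .$$

For $n\ge5$ and $2\le k\le n-2$, every matrix with a positive threshold shares the cyclic sign structure of $T$. In that range we identify all maximizers and show that

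$$\frac{2}{\|T\|_{\rm ui}}\le\sup_{A\ne0}\frac{\sigma_k(A)}{\|A\|_{\rm ui}}\le\frac{6}{\|T\|_{\rm ui}}\tag{1.4}$$

for every unitarily invariant norm.

The closest earlier result we know comes from integrable systems. The Lax matrix of the Sutherland model has eigenvalue gaps bounded below independently of its diagonal [16], [6, Lemma 3.4]. This supplies examples with $\delta_k>0$, but no upper bounds. For the same range of $k$, our results show that it is optimal for $\delta_k/\|A\|_2$ within a factor of $\pi/2$.

Section 2 collects three lemmas. Section 3 characterizes the threshold, and section 4 treats the extremal problem. Section 5 applies the results to the Kohn–Sham problem and to condition (1.3). Section 6 lists what remains open.

**Notation.** Eigenvalues $\lambda_j(\cdot)$ are in nondecreasing order. $\mathrm{Diag}(x)$ is the diagonal matrix built from a vector, and $\mathrm{diag}(M)$ is the diagonal of a matrix. $\mathcal R(V)$ is the column space of $V$, $\mathbf 1$ is the vector of ones, and $M[Z]$ is the principal submatrix on the index set $Z$. The symbols $x\circ y$, $|x|^2$ and $\bar M$ are understood entrywise. Two matrices are *equivalent* if they are similar through a product of a permutation matrix and a diagonal unitary matrix. Equivalence preserves $\sigma_k$, $\delta_k$ and every unitarily invariant norm.

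## 2 Preliminaries

**Sums of eigenvalues.** Put

$$E_k(A;d)=\sum_{j\le k}\lambda_j(A_d),\qquad g_k(A;d)=\lambda_{k+1}(A_d)-\lambda_k(A_d),$$

and omit $A$ when it is clear. By Ky Fan's principle [2], $E_k(d)$ is the minimum of $\mathrm{tr}(A_dP)$ over orthogonal projectors $P$ of rank $k$. The minimizers project onto invariant subspaces for the $k$ smallest eigenvalues, and we call them *ground projectors*. Hence $E_k$ is concave and Lipschitz, and every ground projector $P$ of $A_d$ satisfies

$$E_k(d+s)\le E_k(d)+s^{\rm T}\mathrm{diag}(P)\quad\text{for all }s\in\mathbb R^n.\tag{2.1}$$

**Lemma 1.** *Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A_d$ for $\lambda_1\le\dots\le\lambda_n$. If $g_k(d)>0$, then the ground projector $P$ is unique, $P$ and $E_k$ are analytic near $d$, $\nabla E_k(d)=\mathrm{diag}(P)$, and*

$$-s^{\rm T}\nabla^2E_k(d)\,s=2\sum_{j\le k<l}\frac{|u_l^{\rm H}\,\mathrm{Diag}(s)\,u_j|^2}{\lambda_l-\lambda_j}.\tag{2.2}$$

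*If $g_k(d)=0$, then $E_k$ is not differentiable at $d$.*

*Proof.* The first assertion is standard perturbation theory [10, Chapter II]. For the second, choose a coordinate at which $u_k$ is nonzero, and a unit combination of $u_k$ and $u_{k+1}$ that vanishes there. Adjoining either vector to $u_1,\dots,u_{k-1}$ gives a ground projector. The two projectors have different diagonals, and both satisfy (2.1). □

**Principal submatrices.** Large diagonal entries remove indices from the problem.

**Lemma 2.** *Let $B$ be a principal submatrix of $A$ of order $m$, and suppose that*

$$1\le j\le m-1,\qquad 0\le k-j\le n-m.\tag{2.3}$$

*Extend $d\in\mathbb R^m$ to $d^t\in\mathbb R^n$ by placing $-t$ in $k-j$ of the remaining positions and $t$ in the others. There are constants $c_t$, independent of $d$, such that*

$$E_k(A;d^t)-c_t\to E_j(B;d),\qquad g_k(A;d^t)\to g_j(B;d)\qquad(t\to\infty).$$

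*Proof.* If the two diagonal blocks of a Hermitian matrix have spectra at distance $\eta$, then deleting the off-diagonal block $C$ moves each eigenvalue by at most $\|C\|_2^2/\eta$ [11]. Apply this first to the block containing $-t$ and then to the block containing $t$. Up to $O(1/t)$, the spectrum is that of the three diagonal blocks. Take for $c_t$ the trace of the block containing $-t$. □

**Matrices of order three.**

**Lemma 3.** *Let $B\in\mathbb C^{3\times3}$ be Hermitian with $b=b_{12}b_{23}b_{31}$ real. If $b>0$, then $B_d=xx^{\rm H}$ for some $d$ and some $x\ne0$, so that $\delta_1(B)=0$. In every case $\min\{\delta_1(B),\delta_2(B)\}=0$.*

*Proof.* If $b>0$, a diagonal unitary similarity makes the off-diagonal entries positive. Take $x_1=(b_{12}b_{13}/b_{23})^{1/2}$, and define $x_2,x_3$ in the same way. If $b<0$, apply this to $-B$. If $b=0$, some principal submatrix of order two is diagonal, and Lemma 2 applies. □

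## 3 Existence and uniqueness

**Theorem 1.** *Let $A$ be Hermitian, $1\le k\le n-1$, and $\sigma>0$.*

*(a) $\sigma\le\sigma_k(A)$ if and only if $E_k(d)+\|d\|_2^2/(2\sigma)$ is convex on $\mathbb R^n$.*

*(b) If $\sigma<\sigma_k(A)$ and $v$ satisfies (1.2), then (1.1) has a unique solution $V_*$. From any $V_0$, the SCF iterates satisfy $\mathcal R(V_\ell)\to\mathcal R(V_*)$ and*

$$\|\rho(V_\ell)-\rho(V_*)\|_2\le\big(\sigma/\sigma_k(A)\big)^{\ell}\,\|\rho(V_0)-\rho(V_*)\|_2 .$$

*(c) If $\sigma>\sigma_k(A)$, then for some $w\in\mathbb R^n$ the problem with $v(\rho)=w-\sigma\rho$ has at least two solutions. They can be taken real if $A$ is real.*

*(d) $\delta_k(A)\le\sigma_k(A)\le n\,\delta_k(A)$.*

**Remark 1.** The lower bound in (d) is essentially the estimate of [13]. The upper bound is a converse: uniqueness for all external potentials forces a gap that is uniform in them. The idea behind (c), that unique proximal points imply convexity, belongs to the theory of Chebyshev sets and functions [19].

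*Proof of Theorem 1.* Call $\sigma$ *admissible* if the function in (a) is convex, and let $\hat\sigma$ be the supremum of the admissible values. If $\sigma$ is admissible, then the concave function $E_k$ has a smooth minorant touching it at any given point, so it is differentiable. By Lemma 1,

$$g_k(d)>0\quad\text{and}\quad 0\preceq-\nabla^2E_k(d)\preceq\sigma^{-1}I\qquad\text{for all }d.\tag{3.1}$$

We prove (d), (b) and (c) with $\hat\sigma$ in place of $\sigma_k(A)$.

If $\delta_k(A)>0$, the right side of (2.2) is at most $\|s\|_2^2/\delta_k(A)$. Hence $\hat\sigma\ge\delta_k(A)$.

For the upper bound, let $\sigma$ be admissible, fix $d_0$ and a small $\epsilon>0$, and let $d$ minimize $g_k(d)+\epsilon\|d-d_0\|_2$. Then $g_k(d)\le g_k(d_0)$. Since $g_k=E_{k+1}+E_{k-1}-2E_k$ and $E_k$ is smooth, (2.1) for $E_{k\pm1}$ gives

$$-\epsilon\|s\|_2\le g_k(d+s)-g_k(d)\le s^{\rm T}\big(|u_{k+1}|^2-|u_k|^2\big)+o(\|s\|_2).$$

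Thus $\big\||u_{k+1}|^2-|u_k|^2\big\|_2\le\epsilon$. The vector $z=\bar u_{k+1}\circ u_k$ therefore satisfies

$$\|z\|_1\ge\sum_p\min\{|u_k(p)|^2,|u_{k+1}(p)|^2\}\ge1-\tfrac12\sqrt n\,\epsilon .$$

Let $s$ be the unit vector along the longer of $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. Keeping one term of (2.2), we get

$$\frac1\sigma\ge\frac{2|s^{\rm T}z|^2}{g_k(d)}\ge\frac{\|z\|_2^2}{g_k(d)}\ge\frac{(1-\frac12\sqrt n\,\epsilon)^2}{n\,g_k(d_0)} .$$

Letting $\epsilon\to0$ yields $\hat\sigma\le n\delta_k(A)$. In particular $\hat\sigma$ is finite. Pointwise limits preserve convexity, so the admissible values form the interval $(0,\hat\sigma]$.

Now let $\sigma<\hat\sigma$. By (3.1), the map $\Psi=\nabla E_k\circ v:\Delta\to\Delta$ is a contraction with factor $\sigma/\hat\sigma$. Ground projectors are unique and continuous in $d$. Hence solutions correspond bijectively to fixed points of $\Psi$, and $\rho(V_\ell)=\Psi(\rho(V_{\ell-1}))$. This proves (b).

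Finally let $\sigma>\hat\sigma$, and consider the coercive function

$$\varphi_w(d)=E_k(d)+\|d-w\|_2^2/(2\sigma).$$

Let $d$ minimize $\varphi_w$, let $P$ be a ground projector of $A_d$, and put $\rho=\mathrm{diag}(P)$. By (2.1), the quadratic $s\mapsto s^{\rm T}\rho+\|d+s-w\|_2^2/(2\sigma)$ is minimal at $s=0$. Thus $d=w-\sigma\rho$, which says that $P$ solves (1.1) for $v(\rho)=w-\sigma\rho$. Distinct minimizers give distinct solutions, and $P$ can be chosen real if $A$ is real.

Suppose that every $\varphi_w$ had a unique minimizer $d(w)$. It lies in $w-\sigma\Delta$, and limits of minimizers are minimizers, so $d(w)$ is continuous. For any $d_0$, the map $w\mapsto d_0+w-d(w)$ sends $d_0+\sigma\Delta$ into itself. By Brouwer's theorem, $d(w)=d_0$ for some $w$. The function in (a) then has a supporting hyperplane at every point and is convex. This contradicts $\sigma>\hat\sigma$ and proves (c).

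Together, (b) and (c) give $\sigma_k(A)=\hat\sigma$, and hence (a). □

**Corollary 1.** *If $B$ is a principal submatrix of $A$ of order $m$ and (2.3) holds, then $\sigma_k(A)\le\sigma_j(B)$ and $\delta_k(A)\le\delta_j(B)$. In particular, for $1\le k\le n-1$,*

$$\sigma_k(A)\le2\min_{p\ne q}|a_{pq}|\le\frac{2\|A\|_{\rm F}}{\sqrt{n(n-1)}} .\tag{3.2}$$

*Proof.* The first statement follows from Lemma 2 and Theorem 1(a). If $B$ has order two and off-diagonal entry $a$, then after a translation of $d$,

$$E_1(B;d)=\tfrac12(d_1+d_2)-\sqrt{\tfrac14(d_1-d_2)^2+|a|^2}.$$

Theorem 1(a) gives $\sigma_1(B)=2|a|$. □

## 4 The largest threshold

### 4.1 An extremal matrix

The bound (3.2) involves only two indices at a time, and one might expect it to be far from sharp when many eigenvectors interact. The matrix $T$ shows otherwise.

Let $Z$ be the shift with $z_{p,p+1}=1$ and $z_{n1}=-1$. Then $Z^n=-I$ and

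$$T=\mathrm i(Z+\dots+Z^{n-1})=\mathrm i(I+Z)(I-Z)^{-1}.$$

The eigenpairs of $T$ are therefore

$$Tx_j=\cot(\phi_j/2)\,x_j,\qquad x_j=n^{-1/2}\big(e^{-\mathrm i p\phi_j}\big)_{p=1}^n,\qquad\phi_j=\frac{(2j-1)\pi}{n},\quad 1\le j\le n.\tag{4.1}$$

This matrix is known from Pick's inequality and the transitive tournament [9]. Up to scaling and signs of the coordinates, it is also Stacey's discretization [17] of $-\mathrm i\,d/dx$ on a ring.

**Theorem 2.** *For all $n\ge2$ and $1\le k\le n-1$ we have $\sigma_k(T)=2$. Thus $T$ gives equality throughout (3.2).*

*Proof.* By (3.2) and Theorem 1(a), it suffices to show that $\|\nabla^2E_k(T;d)\|_2\le\frac12$ for all $d$.

We start with a classical evaluation of a determinant. The function $t\mapsto\det(\lambda I-T_d+t\mathbf 1\mathbf 1^{\rm T})$ is affine, and the matrix is triangular at $t=\pm\mathrm i$. For real $\lambda$, therefore,

$$\det(\lambda I-T_d)=\mathrm{Re}\prod_{p=1}^n(\lambda-d_p+\mathrm i).$$

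The sum $\sum_p\mathrm{arccot}(\lambda-d_p)$ of the arguments of the factors decreases strictly from $n\pi$ to $0$. Hence the eigenvalues of $T_d$ are simple and satisfy

$$\sum_p\mathrm{arccot}(\lambda_j-d_p)=\big(n-j+\tfrac12\big)\pi .\tag{4.2}$$

Put $c(x)=1/(1+x^2)$ and

$$w_{jp}=\frac{c(\lambda_j-d_p)}{\sum_qc(\lambda_j-d_q)} .$$

Differentiating (4.2) twice along the line $d+ts$ gives

$$\dot\lambda_j=\sum_pw_{jp}s_p,\qquad \ddot\lambda_j=-\sum_pw_{jp}\,\frac{c'(\lambda_j-d_p)}{c(\lambda_j-d_p)}\,(s_p-\dot\lambda_j)^2 .$$

We have $|c'|\le c$, and a variance is at most the corresponding second moment. Hence

$$|\ddot\lambda_j|\le\sum_pw_{jp}s_p^2 .\tag{4.3}$$

Next we differentiate the identity $\sum_j\lambda_j=\mathbf 1^{\rm T}(d+ts)$. Since $s$ is arbitrary, the first derivative shows that $\sum_jw_{jp}=1$ for every $p$. The second shows that $\sum_j\ddot\lambda_j=0$. Consequently

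$$2\,|s^{\rm T}\nabla^2E_k\,s|=\Big|\sum_{j\le k}\ddot\lambda_j-\sum_{j>k}\ddot\lambda_j\Big|\le\sum_{j,p}w_{jp}s_p^2=\|s\|_2^2 .\qquad\square$$

### 4.2 Structure of matrices with a positive threshold

**Theorem 3.** *Let $n\ge5$, $2\le k\le n-2$ and $\sigma_k(A)>0$. Put $\gamma=\max\{\delta_k(A),\sigma_k(A)/3\}$. After $A$ is replaced by an equivalent matrix, the entries $a_{12},\dots,a_{1n}$ are purely imaginary and*

$$\mathrm{Im}\,a_{pq}\ge\gamma/2\quad\text{for }p<q,\tag{4.4}$$

$$\mathrm{Im}\,(a_{pq}a_{qr}a_{rp})>0\quad\text{for }p<q<r.\tag{4.5}$$

**Remark 2.** The products in (4.5) are unchanged by diagonal unitary similarity. Thus $A$ determines a cyclic order on its indices, and it cannot be real.

*Proof of Theorem 3.* Replacing $(A,k)$ by $(-\bar A,n-k)$ preserves $\delta_k$, $\sigma_k$ and the conclusions. For $\sigma_k$ this follows from $E_{n-k}(-\bar A;-d)=E_k(A;d)-\mathrm{tr}A_d$. We may therefore assume $k\le n/2$, so that $2\le k\le n-3$.

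Condition (2.3) now holds for $m\in\{3,4\}$ and $j\in\{1,2\}$. By Corollary 1 and Theorem 1(d), every principal submatrix $B$ of order three or four satisfies

$$\delta_1(B),\ \delta_2(B)\ \ge\gamma\ \ \text{(order three)},\qquad \delta_1(B),\ \delta_2(B)\ >0\ \ \text{(order four)}.\tag{4.6}$$

Fix an index $o$. By (3.2), a diagonal unitary similarity makes $a_{op}\ge\gamma/2$ for all $p\ne o$.

*Step 1: the imaginary parts are large.* Let $B=A[\{o,p,q\}]$. Lemma 3 applies to $\mathrm{Re}\,B$, and $\|B-\mathrm{Re}\,B\|_2=|\mathrm{Im}\,a_{pq}|$. By Weyl's inequality and (4.6),

$$\gamma\le\min\{\delta_1(B),\delta_2(B)\}\le2\,|\mathrm{Im}\,a_{pq}| .$$

Write $p\to q$ if $\mathrm{Im}\,a_{pq}>0$. This defines a tournament on the indices other than $o$.

*Step 2: the tournament is transitive.* Suppose that $p\to q\to r\to p$. For real $\tau$ put

$$b_{pq}(\tau)=a_{pq}-\tau\,a_{po}a_{oq},$$

and define $b_{qr}(\tau)$ and $b_{rp}(\tau)$ likewise. Each of these moves along a horizontal line in the upper half-plane. As $\tau$ runs over $\mathbb R$, each argument increases from $0$ to $\pi$. At some $\tau$ the three arguments add up to $2\pi$, and then $b_{pq}b_{qr}b_{rp}>0$.

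If $\tau=0$, Lemma 3 gives $\delta_1(A[\{p,q,r\}])=0$, contrary to (4.6). Otherwise, replace the $(o,o)$ entry of $A[\{o,p,q,r\}]$ by $1/\tau$. The Schur complement of that entry has off-diagonal entries $b_{pq},b_{qr},b_{rp}$. By Lemma 3, the other three diagonal entries can be chosen to make the complement positive semidefinite of rank one. The resulting matrix of order four has nullity two and at most one negative eigenvalue. So $\lambda_1=\lambda_2$ or $\lambda_2=\lambda_3$, again contrary to (4.6).

*Step 3: the order.* Put $o$ first and list the other indices in the order of the transitive tournament. Multiply the first row by $\mathrm i$ and the first column by $-\mathrm i$. The entries $a_{1q}$ become purely imaginary, and (4.4) holds.

Let $\epsilon_{pqr}$ be the sign of $\mathrm{Im}(a_{pq}a_{qr}a_{rp})$. It is alternating in its indices, and $\epsilon_{1pq}=1$ for $1<p<q$. Steps 1 and 2 hold for any choice of $o$. They say that $\epsilon_{opq},\epsilon_{oqr},\epsilon_{orp}$ are nonzero and not all equal. For $1<p<q<r$, apply this with base index $q$ to the triple $(1,p,r)$. Since $\epsilon_{q1p}=\epsilon_{qr1}=1$, we get $\epsilon_{qpr}=-1$. This is (4.5). □

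### 4.3 Optimality in unitarily invariant norms

**Theorem 4.** *Let $n\ge5$ and $2\le k\le n-2$.*

*(a) For every Hermitian $A$ and every unitarily invariant norm,*

$$\max\{\delta_k(A),\ \sigma_k(A)/3\}\le\frac{2\|A\|_{\rm ui}}{\|T\|_{\rm ui}} .\tag{4.7}$$

*In particular, (1.4) holds.*

*(b) A nonzero $A$ satisfies $\sigma_k(A)=2\|A\|_{\rm F}/\sqrt{n(n-1)}$ if and only if it is equivalent to a positive multiple of $T$.*

*Proof.* (a) We may assume that $\sigma_k(A)>0$ and that $A$ has the form given by Theorem 3. The Hermitian matrix $K=(A-\bar A)/2$ satisfies $\|K\|_{\rm ui}\le\|A\|_{\rm ui}$. Let $\theta_{pq}=\pi(q-p)/n$. For the vectors in (4.1) and $r\le n/2$,

$$\sum_{j\le r}x_j^{\rm H}Kx_j=\frac2n\sum_{p<q}\mathrm{Im}\,a_{pq}\sum_{j\le r}\sin\big((2j-1)\theta_{pq}\big)=\frac2n\sum_{p<q}\mathrm{Im}\,a_{pq}\,\frac{\sin^2(r\theta_{pq})}{\sin\theta_{pq}} .$$

The coefficients of $\mathrm{Im}\,a_{pq}$ are nonnegative. By (4.4), the sum is at least $\frac\gamma2\sum_{j\le r}x_j^{\rm H}Tx_j$. If $\mu_r$ denotes the sum of the $r$ largest eigenvalues, Ky Fan's principle gives

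$$\mu_r(K)\ge\tfrac\gamma2\,\mu_r(T)\qquad(r\le n/2).$$

Both $K$ and $T$ are purely imaginary, so their spectra are symmetric about zero. For either matrix and $l\le2\lfloor n/2\rfloor$, the $l$ largest singular values add up to $\mu_{\lfloor l/2\rfloor}+\mu_{\lceil l/2\rceil}$. For odd $n$ the last singular value is zero. Thus every Ky Fan norm of $K$ dominates that of $\frac\gamma2T$, and the Fan dominance theorem [2] gives (4.7). The lower bound in (1.4) is Theorem 2.

(b) Sufficiency is Theorem 2. For necessity, scale $A$ so that $\sigma_k(A)=2$. Equality in (3.2) forces a zero diagonal and $|a_{pq}|=1$ for $p\ne q$. In the form given by Theorem 3 we then have $a_{1q}=\mathrm i$. It remains to show that $a=a_{pq}$ is purely imaginary for $1<p<q$.

The submatrix $A[\{1,p,q\}]$ is equivalent to

$$B=\begin{bmatrix}0&1&1\\1&0&a\\1&\bar a&0\end{bmatrix},$$

and $\sigma_1(B),\sigma_2(B)\ge2$ by Corollary 1. Take $d=(1/\tau,0,0)^{\rm T}$ with $\tau\ne0$ small. Two eigenvalues of $B_d$ tend to $\pm1$ as $\tau\to0$. They bound the first gap if $\tau>0$ and the second gap if $\tau<0$.

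Eliminating the first coordinate shows that each of them is an eigenvalue $\lambda$ of

$$\begin{bmatrix}-t&a-t\\\bar a-t&-t\end{bmatrix},\qquad t=\frac{\tau}{1-\tau\lambda}=\tau+O(\tau^2).$$

Their difference is therefore

$$g=2|a-\tau|+O(\tau^2)=2-2\tau\,\mathrm{Re}\,a+O(\tau^2).$$

In each of the two unit eigenvectors $u,u'$, the first entry is $O(\tau)$ and the other two entries have equal modulus. Hence $z=\bar u'\circ u$ satisfies $z_1=O(\tau^2)$, $|z_2|=\frac12+O(\tau^2)$ and $z_1+z_2+z_3=0$. With $s=(0,1,-1)^{\rm T}$, (2.2) and (3.1) give

$$1=\tfrac12\|s\|_2^2\ge\frac{2|z_2-z_3|^2}{g}=1+\tau\,\mathrm{Re}\,a+O(\tau^2).$$

Both signs of $\tau$ are allowed, so $\mathrm{Re}\,a=0$. □

**Remark 3.** (a) For $n\ge5$ and $2\le k\le n-2$, (4.1) shows that the supremum in (1.4) has order $1/n$ in the spectral norm and order $1/(n\log n)$ in the trace norm.

(b) Theorem 4(a) does not extend to $k=1$. For $A=-\mathbf 1\mathbf 1^{\rm T}$, the smallest eigenvalue of $A_d$ solves $\sum_p(d_p-\lambda)^{-1}=1$ with all $d_p-\lambda>1$. The calculation leading to (4.3) applies with $c(x)=x^{-2}$ and $|c'|\le2c$. It gives $\sigma_1(A)\ge\frac12$, although the trace norm of $A$ is only $n$.

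## 5 Applications

### 5.1 The discretized Kohn–Sham NEPv

In the model of [3, section 5.1], $A$ consists of the kinetic and nonlocal terms, and $v$ collects the ionic, Hartree and exchange-correlation potentials. By (3.2), the threshold is zero whenever $A$ has a zero off-diagonal entry, which covers all sparse discretizations. By Theorem 3, it is also zero for every real $A$ when $n\ge5$ and $2\le k\le n-2$.

In these cases Theorem 1(c) shows that, however small $\sigma>0$ is, some ionic potential produces two solutions for the nonlinearity $-\sigma\rho$. The gap hypothesis of [3, Theorem 4] therefore cannot be traded for a smaller Lipschitz constant.

When the threshold is positive, gap conditions can underestimate it by a factor of order $n$.

**Example 1.** Let $n=2k$ and $H(V)=T+\alpha\,\mathrm{Diag}(\rho(V))$. Any $k$ of the vectors (4.1) have constant density, so (1.3) can hold only with $\delta\le2\tan(\pi/2n)$. With the Lipschitz estimates of [3, section 5.1], the uniqueness theorem there requires $2|\alpha|<\delta$. A contraction factor $\sigma/\delta$ as in [13] requires $|\alpha|<\delta$. Both restrict $|\alpha|$ to $O(1/n)$.

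Theorems 1 and 2 give uniqueness and global convergence with factor $|\alpha|/2$ for all $|\alpha|<2$. This remains true after any external potential is added. The example also shows that the factor $n$ in Theorem 1(d) has the right order.

### 5.2 The uniform gap condition

We first bound the size of a gap that survives every potential.

**Corollary 2.** *For $n\ge5$ and $2\le k\le n-2$,*

$$\frac2{n-1}\le\sup_{A\ne0}\frac{\delta_k(A)}{\|A\|_2}\le2\tan\frac{\pi}{2n}<\frac{\pi}{n-1}.$$

*Proof.* The upper bound follows from (4.7) and (4.1). The lower bound is the Sutherland example [6, 16], whose argument we recall.

Let $f_l=n^{-1/2}(e^{2\pi\mathrm ipl/n})_p$ and $F=\sum_{l=0}^{n-1}\big(l-\frac{n-1}2\big)f_lf_l^{\rm H}$, so that $\|F\|_2=(n-1)/2$. The diagonal unitary matrix $\Omega$ with $\Omega f_l=f_{l+1}$ satisfies

$$\Omega^{\rm H}F_d\,\Omega=F_d+I-nf_{n-1}f_{n-1}^{\rm H}.$$

Interlacing gives $\lambda_{k+1}(F_d)\ge\lambda_k(F_d)+1$ for every $d$. □

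It is suggested in [3, Remark 1(c)] that (1.3) could be difficult to check. For complex matrices this is so in a precise sense.

**Theorem 5.** *For Hermitian $A$ with entries in $\mathbb Q(\mathrm i)$, the following problems are coNP-hard.*

*(a) Given also a rational $\alpha>0$, decide whether $H(V)=A+\alpha\,\mathrm{Diag}(\rho(V))$ with $k=1$ satisfies (1.3) for some $\delta>0$.*

*(b) Decide whether $\sigma_1(A)>0$.*

*Proof.* Let $\mathcal G$ be a connected graph on $\{1,\dots,N\}$, $N\ge3$, in which $1$ and $N$ are not adjacent. Deciding whether $\mathcal G$ has a Hamiltonian path from $1$ to $N$ is NP-complete [8].

Put $\omega=(8N+\mathrm i)/(8N-\mathrm i)=e^{\mathrm i\eta}$, so that $\frac1{5N}<\eta<\frac1{4N}$. For each ordered pair $e=(p,q)$ of adjacent vertices, add a new index $e$ and set $a_{pe}=a_{eq}=-\omega$. Set $a_{1N}=\omega^{2N-3}$. Complete $A$ to a Hermitian matrix with all other entries zero, and let $n$ be its order.

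*Claim 1. If there is no such Hamiltonian path, then $g_1(A;d)>0$ for all $d$.*

Define the weight $\mathrm{wt}(\mathcal P)$ of a simple path $\mathcal P$ in the graph of $A$ as the product of the numbers $-a_{pq}$ along it. A path avoiding the edge $\{1,N\}$ has at most $2N$ edges, so its weight lies in the open right half-plane. If such a path runs from $1$ to $N$, it has at most $2N-4$ edges. The weights of all paths from $1$ to $N$, including the direct edge, thus have arguments in

$$[(2N-3)\eta-\pi,\ (2N-4)\eta].$$

This interval is shorter than $\pi$, so these weights also lie in an open half-plane.

Suppose that $M=A_d\succeq0$ has nullity at least two. Choose a null vector $y\ne0$ with $y_1=0$ and minimal support $Y$. By minimality and semidefiniteness, all proper principal submatrices of $M[Y]$ are positive definite. Choose adjacent indices $p\notin Y$ and $q\in Y$, taking $(p,q)=(1,N)$ if $N\in Y$.

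The adjugate of $M[Y\cup\{p\}]$ is a multiple of $yy^{\rm H}$, so its $(p,q)$ entry is zero. By the path expansion of cofactors [14], this entry equals

$$\sum_{\mathcal P}\mathrm{wt}(\mathcal P)\,\det M[Y\setminus\mathcal P],$$

where $\mathcal P$ runs over the simple paths from $p$ to $q$ in $Y\cup\{p\}$. The determinants are positive. Either all these paths run from $1$ to $N$, or none uses the edge $\{1,N\}$. In both cases the weights lie in an open half-plane, so the sum is nonzero. This contradiction proves the claim.

*Claim 2. If there is such a path, then $A_d\succeq0$ has nullity two for some $d\in[0,\mu]^n$, where $\mu=800N^44^N$.*

Relabel so that the path is $1,2,\dots,N$. Put $d_e=1/\tau_e>0$ at the new indices and eliminate them. The Schur complement $W$ has a freely adjustable diagonal and $w_{1N}=\omega^{2N-3}$. On the edges of $\mathcal G$ it has

$$w_{pq}=-c_{pq},\qquad c_{pq}=\tau_{(p,q)}\omega^2+\tau_{(q,p)}\bar\omega^2 .$$

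Any $c\ne0$ with

$$|\arg c|\le2\eta-\eta/(2N)\tag{5.1}$$

is obtained from the values $\tau=|c|\sin(2\eta\pm\arg c)/\sin4\eta$, which lie in $[\,|c|/(8N),\,|c|\,]$.

Let $\beta=2\eta-\eta/(N-1)$ and $\varepsilon=4^{-N}/(100N^3)$. Take $c_{p,p+1}=e^{\mathrm i\beta}$ for $2\le p<N$, and $c_{pq}=\varepsilon$ on all edges off the path. Take $w_{pp}=4$ on $R=\{3,\dots,N\}$, so that $W_{RR}\succeq I$. Finally take

$$c_{12}=-W_{1R}W_{RR}^{-1}W_{R2}.$$

For $\varepsilon=0$, the block $W_{RR}$ would be tridiagonal with $W_{RR}\succeq2I$. Since $(N-1)\beta=(2N-3)\eta$, the last expression would then equal $c^0=e^{\mathrm i\beta}/\det W_{RR}$, with $4^{2-N}\le|c^0|\le\frac12$.

The entries $\varepsilon$ form a perturbation of norm at most $N\varepsilon$, so

$$|c_{12}-c^0|\le4N\varepsilon\le|c^0|/(400N^2).$$

Hence every $c_{pq}$, including $c_{12}$, satisfies (5.1) and $\varepsilon\le|c_{pq}|\le1$.

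Choose $w_{pp}=W_{pR}W_{RR}^{-1}W_{Rp}\in[0,4]$ for $p=1,2$. The Schur complement of $W_{RR}$ in $W$ is then zero, so $A_d\succeq0$ has nullity two. The entries of $d$ are nonnegative. They are at most $8N/\varepsilon=\mu$ at the new indices and at most $4+2N$ at the old ones. This proves the claim.

For (a), take $\alpha=n\mu$. Every $d\in[0,\mu]^n$ equals $\alpha\rho$ up to a multiple of $\mathbf 1$, for some $\rho\in\Delta$. This $\rho$ is the density of the unit vector with entries $\sqrt{\rho_p}$. By the two claims and compactness, (1.3) holds exactly when the Hamiltonian path does not exist.

For (b), let $C=A+2\mu I\succ0$ and $B=-C^{-1}$. For positive diagonal $D$, the matrices $B+D$ and $C-D^{-1}$ have the same inertia, being the two Schur complements in $\left[\begin{smallmatrix}D&I\\I&C\end{smallmatrix}\right]$. If the path exists, choose $D^{-1}=2\mu I-\mathrm{Diag}(d)$ with $d$ from Claim 2. This gives $\delta_1(B)=0$.

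Conversely, suppose that $\delta_1(B)=0$. Choose diagonal matrices $D_l$ with $\lambda_1(B+D_l)=0$ and $\epsilon_l=\lambda_2(B+D_l)\to0$. Since $D_l\succeq C^{-1}$, along a subsequence $D_l^{-1}$ and $(D_l-\epsilon_lI)^{-1}$ tend to a common diagonal limit $G$. The inertia statement gives $C-G\succeq0$ and $\lambda_2(C-G)\le0$. By Claim 1 the path exists.

By Theorem 1(d), $\sigma_1(B)>0$ exactly when the path does not exist. The data $A$, $\alpha$ and $B$ are computable in polynomial time. □

## 6 Concluding remarks

A Lipschitz bound alone can guarantee unique solvability of (1.1), and it does so exactly when $A$ has a gap that is uniform over all diagonal perturbations. The largest threshold for a given Frobenius norm is attained by $T$ for every $k$. For $n\ge5$ and $2\le k\le n-2$, only dense complex matrices with a cyclic order have a positive threshold, and none improves on $T$ by more than a factor of 3 in any unitarily invariant norm.

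Three points are not settled here. We do not know the exact constant in (1.4) for the spectral norm. For $k=1$ we have not determined the order of $\sup\sigma_1(A)/\|A\|_2$. Finally, Theorem 5 concerns $k=1$, and it leaves open the complexity of deciding $\sigma_k(A)>0$ for $2\le k\le n-2$.
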